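# The depth and breadth that give a quantised neural network its largest hypothesis space

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the largest number of functions computed by a fully connected ReLU architecture with $W$ parameters, each taken from a fixed symmetric set of $V$ rationals containing $\pm1$, is $V^W\big((2e^2+o(1))/W\big)^{\sqrt W}$. Every maximising architecture has almost all its neurons in three consecutive layers with widths in the ratio $1:2:1$. We also solve the problem for tanh, where the ratio is the same, and for the sigmoid, where the optimum is either $2:3:1$ or a chain of single neurons, depending on the arithmetic of the parameter values.

## 1 Introduction

A network with $W$ parameters, each taking one of $V$ values, can compute at most $V^W$ functions. It usually computes fewer, because different parameter settings describe the same function. Given the parameter budget, which arrangement of layers wastes the least, and how much waste is unavoidable?

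Szymanski, McCane and Albert (2018) accounted for permutations of the $U_l$ neurons in each hidden layer. They obtained the upper bound $O(V^W/\prod_l U_l!)$ for a fixed architecture as $V$ grows. From this bound, and from enumerating twelve-parameter ReLU, tanh and sigmoid networks with binary and ternary values, they concluded that parameters are better spent on depth than on breadth.

Later work has sharpened such counts in several directions. Basu and Varshney (2018) determined the cost of encoding discrete weights up to neuron permutations, without asking whether the remaining functions are distinct. Shen (2024) brought the factorial term into covering numbers. Deng, Shen and Xiong (2026) matched it from below, up to architecture-dependent constants, for a fixed generically identifiable ReLU architecture as the resolution tends to zero. For growing ReLU networks, including quantised ones, Ou and Bölcskei (2024) found the metric entropy up to a constant factor. Baldi and Vershynin (2019) estimated the logarithm of the number of Boolean functions of real-weight threshold networks, again up to a constant factor. They optimised it over architectures and found that depth tends to lower the count.

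These estimates cannot locate the optimum for a fixed set of parameter values. There are two obstacles:

- the proportions of the layers first appear in the *third* term of the logarithm of the count;
- a lower bound of this accuracy requires identifying the weights from the function. The known ReLU theorems concern open sets of, or generic, real parameters (Phuong and Lampert, 2020; Rolnick and Kording, 2020; Grillo and Montúfar, 2026; Gegenfurtner et al., 2026), and so need not apply to any binary or ternary network.

In this paper we determine all three terms, and the shape of the optimal architecture, for ReLU, tanh and sigmoid networks with any fixed number of inputs. We also prove a dichotomy for arbitrary activation functions. Either chains of single neurons have no redundancy at all, or every architecture loses at least as much, to this accuracy, as the best ReLU architecture.

## 2 Hypothesis spaces under a parameter budget

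An architecture has $U_0=n$ inputs and hidden layers of widths $U_1,\dots,U_L$. With activation function $\sigma$ it computes

$$y^{[0]}=x,\qquad z^{[l]}=A^{[l]}y^{[l-1]}+b^{[l]},\qquad y^{[l]}=\sigma(z^{[l]}),\qquad h(x)=A^{[L+1]}y^{[L]}\in\mathbb R .$$

As in Szymanski et al. (2018), its number of parameters is

$$P=\sum_{l=1}^L(U_{l-1}+1)U_l+U_L .$$

A *state* assigns to each parameter a value from a finite *alphabet* $\mathcal V\subset\mathbb R$ of size $V\ge2$. The *row* of a neuron consists of its incoming weights and its bias. The hypothesis space $\mathcal H$ is the set of functions $h:\mathbb R^n\to\mathbb R$ given by all states. Allowing an output bias would change $|\mathcal H|$ by a factor of at most $V$. We study

$$M(W)=\max\{|\mathcal H| : P\le W\},$$

where the maximum is over all depths and widths. The quantities $n$, $\mathcal V$ and $\sigma$ are fixed, $W\to\infty$, and logarithms are natural.

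A *chain* is an architecture with $U_1=\dots=U_L=1$, so that $P=n+2L$. We say that *chains are free* if $|\mathcal H|=V^P$ for every chain.

An alphabet is *standard* if $1\in\mathcal V=-\mathcal V\subset\mathbb Q$. It is *sum-free* if $w+b\notin\mathcal V$ for all $w,b\in\mathcal V$. Thus $\{-1,1\}$ and $\{\pm1,\pm3\}$ are sum-free, and no alphabet containing $0$ is. The sigmoid is $1/(1+e^{-t})$, and ReLU is $[t]_+=\max\{t,0\}$.

## 3 The richest architecture

We begin with an informal account. Permutations cost about $\sum_l\log U_l!$ in $\log|\mathcal H|$. For $L\ge2$ layers of equal, large width, this is about

$$\frac{L}{2\sqrt{L-1}}\sqrt W\log W,$$

which increases with $L$. A chain avoids the cost entirely, but if one short chain has any redundancy, then a long chain loses an amount proportional to $W$.

This suggests two layers of width $\sqrt W$. We can do slightly better by splitting one of them in two and placing the parts on either side of the other. The number of weights between these layers is unchanged, while neurons in different parts can no longer be exchanged. An even split gains a factor of about $2^{\sqrt W}$. The first theorem says that no further gain of this order is possible.

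**Theorem 1 (Chain or gap).** *For any activation function and any finite alphabet, either chains are free, in which case $M(W)\ge V^{W-1}$ for all $W\ge n+2$, or*

$$\log M(W)\le W\log V-\sqrt W\log W+(2+\log2+o(1))\sqrt W .$$

Particular activations have further symmetries. To *flip* a tanh neuron is to negate its row and its outgoing weights, which preserves the function. A sigmoid neuron can also be flipped, since $\sigma(-t)=1-\sigma(t)$, but its old outgoing weights must then be added to the biases of the next layer. If that layer is wide, some bias will almost surely leave the alphabet. Sigmoid flips therefore matter only in the last wide layer, and it pays to make that layer smaller.

**Theorem 2 (Richest architecture).** *Let $\mathcal V$ be standard.*

*(a) In each case in the table,*

$$\log M(W)=W\log V-\sqrt W\log W+(2+\log\kappa+o(1))\sqrt W .$$

| Activation | $\kappa$ | $\alpha$ | Ratio of widths |
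|---|---|---|---|
| ReLU | $2$ | $1/2$ | $1:2:1$ |
| tanh | $1/2$ | $1/2$ | $1:2:1$ |
| sigmoid, $\mathcal V$ not sum-free | $3/2$ | $2/3$ | $2:3:1$ |

*(b) In these cases, any architectures with $P\le W$ and $\log|\mathcal H|\ge\log M(W)-o(\sqrt W)$ have three consecutive hidden layers of widths*

$$(\alpha+o(1))\sqrt W,\qquad(1+o(1))\sqrt W,\qquad(1-\alpha+o(1))\sqrt W,$$

*and $o(\sqrt W)$ neurons in all other layers together.*

*(c) For the sigmoid with a sum-free alphabet, chains are free. If $W-n$ is positive and even, then $M(W)=V^W$ and the only maximiser is a chain.*

Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C. The proofs show that Theorem 2 also holds when functions are compared only on $[-1,1]^n$.

### 3.1 Attaining the bound

For tanh and the sigmoid, the lower bounds use the identifiability theorem of Vlačić and Bölcskei (2021). For ReLU we prove the required statement about quantised weights directly.

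The ReLU construction has three parts. A thin fixed *stem* turns one input into a curve that nearly fills a cube, using iterated tent maps as in Bailey and Telgarsky (2018). A wide *core* holds almost all the parameters. A thin fixed *tail* packs the outputs of the core into one number.

In a random core, all preactivations are nearly linear near one point, a phenomenon familiar from adversarial examples (Bartlett, Bubeck and Cherapanamjeri, 2021). Their gradients are also nearly orthogonal, so every neuron can be recognised by the direction of its zero set. This takes the place of genericity. We then read the weights from the way the zero sets bend, following the idea of Rolnick and Kording (2020) and Phuong and Lampert (2020).

### 3.2 Comparison with small networks

Theorem 2 covers all six combinations of activation and alphabet enumerated by Szymanski et al. For the binary sigmoid their preference for depth is correct in the strongest sense. With one input, a chain with 11 parameters computes exactly 2048 functions, whereas their 12-parameter network with two hidden layers has only 1128 symbolically distinct states.

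In the other five cases, two adjacent weight matrices of the optimal network eventually hold all but $o(W)$ of the parameters. The ranking of activations can also change with size. The sigmoid was the richest of the three in their ternary enumeration, but for large $W$ the ReLU optimum exceeds it by a factor $(4/3+o(1))^{\sqrt W}$.

## 4 Discussion

Unless chains are free, a fully connected network must waste about $\sqrt W\log_2W$ of the bits that describe it, and the three usual activations can reach this minimum. Doing so requires concentrating the parameters around a single layer. The networks we construct are nevertheless not shallow, since they have polylogarithmically many thin layers. We have not determined how many of these are necessary.

The results are asymptotic, and the error terms in our proofs decay slowly. They count exactly distinct functions, so the optimal shape at a fixed approximation tolerance is a separate question.

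## References

B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

P. Baldi and R. Vershynin. The capacity of feedforward neural networks. *Neural Networks*, 116, 2019.

P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

S. Basu and L. R. Varshney. Universal and succinct source coding of deep neural networks. arXiv:1804.02800, 2018.

R. Deng, G. Shen and T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.

J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

W. Ou and H. Bölcskei. Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378, 2024.

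M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

G. Shen. Exploring the complexity of deep neural networks through functional equivalence. *ICML*, 2024.

H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

L. Szymanski, B. McCane and M. Albert. The effect of the choice of neural network depth and breadth on the size of its hypothesis space. arXiv:1806.02460, 2018.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11, 1962.

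## Appendix A. Proof of Theorem 1

Throughout the appendices, $N=\sqrt W$ is large and $H(a)=-a\log a-(1-a)\log(1-a)$. Constants may depend on $n$, $\mathcal V$ and $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

We use three standard estimates. Let the entries of a vector $w$, and of a matrix $X$ with $s$ rows, be independent and uniform in a standard alphabet, with variance $\nu^2$. Let $B$ be a fixed matrix with $d$ columns, and let $t\ge1$. Then

$$\Pr\big(\|XB\|>C\|B\|(\sqrt s+\sqrt d+t)\big)\le2e^{-t^2},\tag{1}$$

$$\Pr\big(\big|\,|B^Tw|-\nu\|B\|_F\big|>Ct\|B\|\big)\le2e^{-t^2},\tag{2}$$

$$\Pr\big(|\langle w,y\rangle-\beta|\le t\big)\le Ct/|y|\qquad(\|y\|_\infty\le1,\ \beta\in\mathbb R).\tag{3}$$

The first is Hoeffding's inequality applied over nets of the two unit spheres. The second is Theorem 2.1 of Rudelson and Vershynin (2013). The third follows from the Berry–Esseen theorem.

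Assume that chains are not free. For an architecture with $P\le W$, put

$$\Delta=W\log V-\log|\mathcal H| .$$

Since $2+\log\kappa>0$ in every case, it suffices for both theorems to consider architectures with $\Delta\le2N\log N$.

Let $\tau=N/\log^4N$. Call a hidden layer *broad* if both it and an adjacent hidden layer have width at least $\tau$. The set $I$ of broad layers satisfies $|I|\le2W/\tau^2=2\log^8N$. Let $T=\sum_{l\notin I}U_l$ count the other hidden neurons, and set $U_{L+1}=1$.

**Lemma 3.** *There is a constant $c>0$ such that*

$$\Delta\ge(W-P)\log V+\sum_{l\in I}\log U_l!+cT+\Xi-o(N)\tag{4}$$

*holds with $\Xi=0$. For a standard alphabet it also holds*

1. *for tanh, with $\Xi=\sum_{l\in I}U_l\log2$;*
2. *for the sigmoid, with $\Xi=U_j\log2-\frac12U_{j+1}\log N$, whenever $j-1,j\in I$, $U_j=O(N)$ and $U_{j+1}=O(N/\log N)$.*

*Proof.* We discard a few functions and count normal forms for the others.

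*Runs of single neurons.* Take two chain states with the same function, and restrict them to a coordinate axis on which the states still differ. Append a common bias and an activation to the output. This gives two different words $\omega,\omega'$, of the same length $r$, in the maps $t\mapsto\sigma(wt+b)$, whose compositions agree on $\mathbb R$.

A *block* consists of $r$ consecutive hidden layers of width one, preceded by another hidden layer of width one. A maximal run of $\ell$ such layers contains at least $\ell/r-1$ disjoint blocks. Fix these blocks, let $B$ be their total number, and put $Q=\sum_{l\notin I}(U_l-1)$. There are at most $Q+|I|+1$ runs, so

$$T\le2Q+r(B+Q+|I|+1).\tag{5}$$

*Repeated rows.* Call a broad layer $l$ *leading* if $U_{l-1}<\tau$. In that case $U_{l+1}\ge\tau$. Call a state *exceptional* if some leading layer contains $t=\lceil\log^6N\rceil$ disjoint pairs of neurons with equal rows.

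The two weights from such a pair to any one neuron of the next layer can be exchanged without affecting the function. There are $V(V+1)/2\le\frac34V^2$ unordered pairs of values. Exceptional states therefore compute at most

$$|I|\,W^{2t}(3/4)^{t\tau}V^P=o(|\mathcal H|)$$

functions, which we discard.

*Normal forms.* For each remaining function choose a state. Sort the rows of each layer, working from first to last, and replace $\omega$ by $\omega'$ in every block where it occurs. Consider a layer of width $U$ with $R\ge4$ possible rows.

- If the layer is not broad, it has at most $\binom{R+U-1}{U}\le R^U(5/8)^{U-1}$ sorted forms.
- If it is broad but not leading, then $R\ge2^\tau$, and it has at most $R^Ue^{U^2/R}/U!\le2R^U/U!$ sorted forms.
- If it is leading, it has at least $U-2t$ distinct rows. It thus has at most $\binom R{U-2t}R^{2t}\le W^{2t}R^U/U!$ sorted forms.

Each block contributes a further factor $1-V^{-2r}$. Multiplying these bounds and using (5) proves (4) with $\Xi=0$.

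*Tanh.* Before sorting a broad layer, flip its neurons so that every nonzero row has a positive first nonzero entry. This replaces $R$ in the counts above by some $R'\le(R+1)/2$. Whenever the count for a broad layer is nonzero we have $R\ge U/2$, and hence $(R')^U\le e^22^{-U}R^U$. This proves the first addition.

*Sigmoid.* Discard also the functions of states with $\|A^{[j+1]}\|>\sqrt N\log N$. By (1), there are at most $V^Pe^{-c'N\log^2N}=o(|\mathcal H|)$ of them, for a constant $c'>0$.

Normalise signs in layer $j$ only, gaining the factor $2^{-U_j}$ up to a constant. This adds a sum of columns of $A^{[j+1]}$ to the next bias vector, or creates an output bias if $j=L$. The resulting vector has norm $O(N\log N)$ and lies in $q^{-1}\mathbb Z^d$, where $d=U_{j+1}$ and $q$ is a common denominator of $\mathcal V$. By a volume comparison, the number of such vectors is at most

$$(CN\log N/\sqrt d)^d=\exp\big(\tfrac12d\log N+o(N)\big),$$

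because $d=O(N/\log N)$. Count this vector separately, and sort layer $j+1$, if it is hidden, by its weights alone. Neither $j$ nor $j+1$ is leading, so the preceding bounds still apply. ∎

We now optimise (4). With $\Xi=0$ it shows that $W-P$ and the total number of neurons are both $O(N\log N)$. A weight matrix that does not join two broad layers has a side shorter than $\tau$. All such matrices, together with the biases, therefore hold $O(N^2/\log^3N)$ parameters.

Put $\xi_l=U_l/N$ for $l\in I$ and $\xi_l=0$ otherwise. We have shown that

$$\sum_l\xi_l\xi_{l+1}\ge1-O(\log^{-3}N).\tag{6}$$

Let $S_0$ and $S_1$ be the sums of $\xi_l$ over even and odd $l$, and let $S=S_0+S_1$. Let $\Gamma$ be the sum of $\xi_l\xi_{l'}$ over pairs with $l'-l\ge3$ odd. Then

$$S^2=(S_0-S_1)^2+4\Gamma+4\sum_l\xi_l\xi_{l+1}.\tag{7}$$

Since $\log U!\ge U\log U-U$, inequality (4) gives

$$\Delta/N\ge S(\log N-1)+\sum_l\xi_l\log\xi_l+(cT+\Xi)/N-o(1).\tag{8}$$

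Every nonzero $\xi_l$ has $\log\xi_l\ge-4\log\log N$. Taking $\Xi=0$ in (8), we obtain $S\le2+O(\varepsilon)$, where $\varepsilon=\log\log N/\log N$. Now (6) and (7) imply

$$\Gamma=O(\varepsilon),\qquad S_0,S_1\to1,\qquad S\ge2+\Gamma-o(1/\log N).$$

The left side of (6) is at most $2S_1\max_{l\text{ even}}\xi_l$, and likewise with the parities exchanged. So each parity has an index with $\xi_l\ge1/3$. As $\Gamma\to0$, these indices are adjacent, say $l$ and $l+1$. The sum of $\xi$ outside $\{l-1,\dots,l+2\}$ is at most $3\Gamma$, and $\xi_{l-1}\xi_{l+2}\le\Gamma$.

Hence all but $O(\sqrt\varepsilon)$ of $S$ lies on three consecutive indices $i-1,i,i+1$. The other indices contribute at least $-O(\sqrt\varepsilon\log\log N)=-o(1)$ to $\sum\xi_l\log\xi_l$. Pass to any subsequence on which $\xi_{i-1}$ converges, to $a$ say. Then $\xi_i\to1$ and $\xi_{i+1}\to1-a$, so (8) becomes

$$0\le\frac{2N\log N-\Delta}{N}\le2+H(a)-\Gamma\log N-\frac{cT+\Xi}{N}+o(1).\tag{9}$$

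Taking $\Xi=0$ and using $H(a)\le\log2$ gives the upper bound of Theorem 1. If instead chains are free, the longest chain within budget has $P\ge W-1$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Upper bounds and shape

Chains are not free in any case of the table. For ReLU, a second neuron with weight and bias $-1$ outputs zero whatever the first neuron does. For tanh we may flip any neuron. For the sigmoid we may flip the first neuron when the second has weight $w$ and bias $b$ with $w+b\in\mathcal V$. Thus (9) applies.

We claim that

$$\frac{2N\log N-\Delta}{N}\le2+\psi(a)-\frac{cT}{N}+o(1),\tag{10}$$

where

$$\psi(a)=\begin{cases}H(a)&\text{for ReLU},\\ H(a)-2\log2&\text{for tanh},\\ H(a)-\min\{1,2a\}(1-a)\log2&\text{for the sigmoid}.\end{cases}$$

The first two cases follow immediately from Lemma 3 and $S\to2$. The third follows with $\Xi=0$ if $a\in\{0,1\}$.

Otherwise, the layers $i-1,i,i+1$ are all broad. Put $\mu=U_{i+2}\log N/N$. Layer $i+2$ is either broad or narrower than $\tau$, so $\Gamma\log N\ge\xi_{i-1}\mu-o(1)$. By (9) with $\Xi=0$, the quantity $\mu$ is bounded. We may therefore apply Lemma 3 with $j=i+1$ and use the larger of its two values of $\Xi$. This gives (10), because

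$$a\mu+\max\{0,(1-a)\log2-\mu/2\}\ge\min\{1,2a\}(1-a)\log2 .$$

For the sigmoid, $H(a)-2a(1-a)\log2$ is strictly concave and symmetric about $1/2$, so $\psi$ increases on $[0,1/2]$. On $[1/2,1]$ its derivative is $\log(2(1-a)/a)$. Its unique maximum is thus $\psi(2/3)=\log(3/2)$.

In all three cases, then, $\psi$ has the unique maximum $\psi(\alpha)=\log\kappa$. This proves the upper bounds in (a). Once the lower bounds are proved, (10) forces $a=\alpha$ and $T=o(N)$ along every convergent subsequence of the architectures in (b). That proves (b).

### B.2 The widths

Let

$$k=\lceil\log^{20}N\rceil,\qquad m=k^3 .$$

Our networks consist of a stem whose last layer has $k$ neurons, a core of four layers, and a tail that includes the output weights. The stem and tail have fixed states and $P_0=\log^{O(1)}N$ parameters, independently of the three wide layers.

From now on we number layers within the core, so its widths are $U_1,U_2,U_3$ and $U_4=m$, with $U_0=k$ inputs. It has

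$$P_1=(k+1)U_1+(U_1+U_3+1)U_2+(m+1)U_3+m$$

parameters. Take $U_1=\lfloor\alpha s\rfloor$, $U_2=s-k$ and $U_3=s-U_1$, where $s$ is the largest integer for which $P_0+P_1\le W$. Then $s=N+O(m)$, and the unused budget is $O(N)$.

Moving one neuron from layer 1 to layer 3 adds $m-k$ parameters. After $O(N/m)$ such moves the unused budget is below $m$. By Stirling's formula, the resulting widths satisfy

$$\log\frac{V^{P_1}}{U_1!\,U_2!\,U_3!}=W\log V-2N\log N+(2+H(\alpha))N+o(N).\tag{11}$$

They also satisfy

$$U_{l-1}+U_{l+1}\ge U_l+k\qquad(l=1,2,3).\tag{12}$$

### B.3 Tanh and sigmoid

Call a network *regular* if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight, and no two neurons in a layer have equal or opposite rows.

**Lemma 4 (Vlačić and Bölcskei, 2021).** *Two regular layered tanh networks with real parameters, possibly with output biases, that compute the same function on $\mathbb R^n$ differ only by permutations within layers and flips.*

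The condition on rows is their irreducibility condition, since the only affine symmetries of tanh come from repetition and oddness (Sussmann, 1992).

The identity $\sigma(t)=\frac12+\frac12\tanh(t/2)$ converts a sigmoid network into a tanh network. The conversion preserves zero weights and applies one injective linear map to all rows of a layer, so it preserves regularity. Lemma 4 therefore also holds for sigmoid networks and sigmoid flips.

Choose a stem with widths $1,2,\dots,k$ and entries $\pm1$, with no two rows of a layer equal or opposite. This is possible because $2^{i-1}\ge i$. The tail consists of output weights equal to 1. With a uniformly random core, the network is regular with probability $1-O(N^22^{-k})=1-o(1)$. The stem and layer 4 admit only $e^{o(N)}$ combinations of permutations and flips.

For tanh, each function thus comes from at most $2^{2N+o(N)}U_1!U_2!U_3!$ regular states. With (11), this proves the lower bound in (a).

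For the sigmoid, suppose that a set $S$ of neurons is flipped in layer $l\in\{1,2\}$. The bias of a neuron $u$ in the next layer becomes $\pm(b_u+\sum_{j\in S}A_{uj})$. For the result to be a state, we need

$$\Big|\sum_{j\in S}A_{uj}\Big|\le2\max\mathcal V\qquad\text{for every }u.$$

By (3), this has probability at most $(C/\sqrt{|S|})^{U_{l+1}}$. Since $U_{l+1}\ge U_l/4$, a union bound shows that, with probability $1-o(1)$, all such sets have size below a constant. There are then only $N^{O(1)}$ of them. Each function comes from at most $2^{U_3+o(N)}U_1!U_2!U_3!$ regular states with this property. Since $H(2/3)-\frac13\log2=\log(3/2)$, equation (11) again gives the lower bound.

For (c), a sum-free alphabet omits $0$, so all chain states are regular. Flipping a neuron other than the last produces a next bias $\pm(b+w)\notin\mathcal V$. Flipping the last produces a nonzero output bias. By Lemma 4, distinct chain states therefore have distinct functions. Any other architecture has a nontrivial permutation, and hence $|\mathcal H|<V^P$.

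### B.4 ReLU

Write $F=y^{[4]}:\mathbb R^k\to\mathbb R^m$ for the map computed by the core. The following is proved in Appendix C.

**Proposition 5.** *The ReLU cores of Section B.2 give at least $(1-o(1))V^{P_1}/(U_1!U_2!U_3!)$ distinct maps $F$ on $[0,2]^k$.*

By (11), it remains to build a stem and a tail such that $h$ determines $F$ on this cube. We use only the values $\pm1$. For even $D$, every even integer in $[-D,D]$ is a sum of $D$ signs. By repeating neurons a constant number of times, we can therefore simulate any bounded even weights, including zero. A neuron with zero simulated weights and bias 1 is constant, and copies of it let us simulate bounded odd biases. Put $p=k^2$.

*The stem.* Consider inputs $(t,0,\dots,0)$ with $t\in[0,1]$. The first layer contains copies of $1+t$ and $1-t$. Since $2(1+t)+2(1-t)=4$, the second layer can form any bounded even multiple of $1-t$ plus a bounded odd constant. In particular it can form $s_0=1-2t$.

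From there on we run $k$ parallel tracks, each starting at $s_0$. A track with current value $s\in[-1,1]$ uses the neurons $[\pm s]_+$ and $[\pm2s-1]_+$. Both the tent map and its second iterate,

$$\Lambda(s)=1-2|s|,\qquad\Lambda^2(s)=-1+4|s|-4[2s-1]_+-4[-2s-1]_+,$$

are even combinations of these neurons plus an odd constant. So are the four preactivations needed for the next step. Over $kp$ steps, track $i$ applies $\Lambda^2$ exactly $ip$ times and $\Lambda$ otherwise, ending at $s_i=\Lambda^{kp+ip}(s_0)$. The last layer consists of exactly the $k$ neurons $[2s_i+1]_+$.

The value $s_1$ ranges over all of $[-1,1]$, and $s_{i+1}=\Lambda^p(s_i)$. The map $\Lambda^p$ sends each of $2^p$ equal subintervals onto $[-1,1]$. Choosing preimages backwards, we can place every $s_i$ in a prescribed subinterval. The curve traced by the stem therefore comes within $2^{2-p}$, in every coordinate, of each point of $[0,2]^k$.

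*The tail.* Its first layer contains copies of $1+\sum_iF_i$ and of $[\pm(1+\sum_iF_i-2F_j)]_+$ for each $j$. All their weights and biases are $\pm1$. The next layer uses even weights to form $v_j=4F_j+1$. Over $mp$ further steps, track $j$ applies $v\mapsto4v+1$ exactly $jp$ times and $v\mapsto2v+1$ otherwise. Summing the tracks gives a fixed constant plus a fixed positive multiple of $\sum_j2^{jp}F_j$. The stem and tail together have $O(m^3p)$ parameters, as required.

*Recovering $F$.* Suppose that two cores give the same $h$. Let $G=q^4(F-F')$, where $q$ is a common denominator of $\mathcal V$. The affine pieces of $G$, and of $q^4$ times any core preactivation, have integer coefficients bounded by some $K=N^{O(1)}$. Cut $[0,2]^k$ by all hyperplanes with integer coefficients bounded by $K$. On each resulting full-dimensional polytope, $G$ is affine.

By Cramer's rule, every vertex has a common denominator of at most $k!K^k$. The centroid of $k+1$ affinely independent vertices is therefore at distance at least $N^{-O(k)}$ from every facet. This is far larger than $\sqrt k\,2^{2-p}$, so the points of the curve inside the polytope lie in no hyperplane. Hence $\sum_j2^{jp}G_j$ vanishes identically on the polytope. Comparing coefficients, which are integers of absolute value at most $K<2^p$, gives $G_j=0$ for all $j$. Thus $F=F'$ on the cube. ∎

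## Appendix C. Proof of Proposition 5

Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, let $\eta=1/\log N$, and define the open convex set

$$\Omega=\{x:\ |x-\mathbf 1|<\log N,\ \|x-\mathbf 1\|_\infty<1\}\subset[0,2]^k .$$

Put $\rho_l=\nu\sqrt{U_l/2}$ and normalise

$$\hat y^{[l]}=\frac{y^{[l]}}{\rho_1\cdots\rho_l},\qquad\hat z^{[l]}=\frac{z^{[l]}}{\rho_1\cdots\rho_{l-1}} .$$

For a core neuron $u$, write $\zeta_u=\hat z_u/(\nu\sqrt k)$ and $Z_u=\{x\in\Omega:z_u(x)=0\}$.

**Definition 6.** A core state is *good* if there are unit vectors $e_u\in\mathbb R^k$ such that the following hold.

- **(G1)** The function $\zeta_u(x)-\langle e_u,x\rangle$ is $\eta$-Lipschitz on $\Omega$, and $|\zeta_u(\mathbf 1)|\le\log^{2/3}N$.
- **(G2)** We have $\|e_u\|_\infty\le\eta$, and $|\langle e_u,e_v\rangle|\le\eta$ for all distinct $u,v$, in the same or different layers.
- **(G3)** The map $F$ is not locally affine at any point of $\Omega$ that lies on exactly one $Z_u$.
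- **(G4)** No weight matrix has a zero row or column. For $l=1,2,3$ and every nonempty set $S$ of neurons in layer $l$,
$$\sum_{j\in S}A^{[l+1]}_{\cdot j}A^{[l]}_{j\cdot}\ne0 .$$

The proposition follows from Lemmas 7 and 9.

**Lemma 7.** *A uniformly random core is good with probability $1-o(1)$.*

*Proof.* A family of $U$ affine functions on $\mathbb R^k$ has at most $(CU)^k$ sign patterns, allowing zero as a sign. Applying this layer by layer, the core has $N^{O(k)}$ activation patterns.

Let $D_l(x)$ be the diagonal matrix that indicates the positive entries of $z^{[l]}(x)$. Define

$$J_0=\mathrm{Id},\qquad J_l(x)=\rho_l^{-1}D_l(x)A^{[l]}J_{l-1}(x),\qquad G_l=J_l(\mathbf 1).$$

On each polyhedral set of constant pattern, $\hat y^{[l]}$ agrees with an affine map whose linear part is $J_l$. Bounds on these matrices can thus be integrated along segments.

*Properties (G1) and (G2).* Let $\delta=k^{-1/6}\log^{3/2}N$. We prove by induction on $l\le4$ that, with probability $1-o(1)$,

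$$\|\hat y^{[l]}(\mathbf 1)\|_\infty\le1,\quad|\hat y^{[l]}(\mathbf 1)|^2\sim k,\quad\|G_l^TG_l-\mathrm{Id}\|=O(\delta),\quad\sup_\Omega\|J_l-G_l\|=O(\delta).\tag{13}$$

This is clear for $l=0$. Condition on earlier layers that satisfy (13). Abbreviate $A=A^{[l]}$, $U=U_l$, $J=J_{l-1}$ and $G=G_{l-1}$, and recall that $k^3\le U\le2N$. Let $w_u$ be the incoming weight vector of $u$, and put $g_u=G^Tw_u$. Each assertion below holds with probability $1-o(1)$.

By (1) and union bounds over patterns and neurons, uniformly in $x\in\Omega$ and $u$,

$$\|AJ(x)\|=O(\sqrt U),\qquad\|A(J(x)-G)\|=O(\delta\sqrt U),\tag{14}$$

$$|J(x)^Tw_u-g_u|=O(\delta\sqrt{k\log N}),\qquad|\hat z_u(\mathbf 1)|=O(\sqrt{k\log N}).\tag{15}$$

The last estimate gives the first part of (13). The variables $\hat z_u(\mathbf 1)$ are independent and symmetric, with variance $(1+o(1))\nu^2k$ and fourth moment $O(k^2)$. Chebyshev's inequality gives the second part.

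For the third part, write

$$G_l^TG_l=\rho_l^{-2}\sum_{u:\,z_u(\mathbf 1)>0}g_ug_u^T .$$

Negating a row preserves its distribution and the matrix $g_ug_u^T$. The mean of this expression is therefore $G^TG-\nu^{-2}\mathbb E[g_ug_u^T;\,z_u(\mathbf 1)=0]$. By (3), the event $z_u(\mathbf 1)=0$ has probability $O(k^{-1/2})$. By Cauchy–Schwarz, the correction term has operator norm $O(k^{-1/4})$. The expected squared Frobenius distance from the mean is $O(k^2/U)=o(\delta^2)$. This proves the third part.

For the fourth, we bound the number of gates that differ between $x$ and $\mathbf 1$. By (3) and Markov's inequality, at most $Uk^{-1/3}\log^2N$ neurons have $|\hat z_u(\mathbf 1)|\le k^{1/6}$. By (14),

$$|\hat z^{[l]}(x)-\hat z^{[l]}(\mathbf 1)|^2=O(U\log^2N),$$

so $O(Uk^{-1/3}\log^2N)$ coordinates change by more than $k^{1/6}$. Thus, for every $x\in\Omega$, at most $s=\lceil CUk^{-1/3}\log^2N\rceil$ gates differ. Since $s\ge k$, estimate (1) and a union bound show that every submatrix of $s$ rows of $AG$ has norm $O(\sqrt{s\log N})=O(\delta\sqrt U)$. The fourth part now follows from (14) and

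$$\rho_l(J_l(x)-G_l)=D_l(x)A(J(x)-G)+(D_l(x)-D_l(\mathbf 1))AG .$$

By (2), $|g_u|=(1+O(\delta))\nu\sqrt k$ for all $u$. Set $e_u=g_u/|g_u|$. Since $\delta\sqrt{\log N}=o(\eta)$, estimate (15) gives (G1).

Let $e$ be a coordinate vector, or $e_v$ for another neuron $v$ in the same or an earlier layer. The pair $(G,e)$ is independent of $w_u$. Hoeffding's inequality and a union bound give $|\langle g_u,e\rangle|=O(\sqrt{\log N})$ for all these choices. This proves (G2).

*Property (G3).* Suppose that $x$ lies only on $Z_u$, with $u$ in layer $l$. Let $d_l$ be the coordinate vector of $u$, and put $d_i=D_i(x)A^{[i]}d_{i-1}$ for $i>l$. Near $x$, the map $F$ is an affine map plus $[z_u]_+d_4$. By (G1), $z_u$ is not constant there, so it suffices to show that $d_4\ne0$.

Condition on the layers before $i$. Fix $u$ and a pattern of those layers for which $d_{i-1}\ne0$. Each neuron $v$ of layer $i$ has $\langle w_v,d_{i-1}\rangle\ne0$ with probability at least $1/2$. So at least $U_i/4$ neurons do, except with probability $e^{-U_i/8}$.

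Now condition on their rows up to sign, as in Wendel (1962). On the fixed pattern, their preactivations are affine in $x$ and have at most $(CU_i)^k$ sign vectors. The probability that the random signs make them all negative at some $x$ is at most $(CU_i)^k2^{-U_i/4}$. Outside this event, $d_i\ne0$ at every point under consideration. Since $U_i\ge k^3$, we can sum the failure probabilities over all $N^{O(k)}$ choices.

*Property (G4).* A zero row or column has probability $O(N2^{-k})$. Fix $S$ and $j\in S$, and condition on all weights except those into and out of $j$. For the sum to vanish, the outer product of these two vectors must equal a prescribed matrix. A nonzero matrix has at most $V$ such factorisations over $\mathcal V$, since one nonzero coordinate of a factor determines both factors. Excluding zero rows and columns, the total failure probability for layer $l$ is at most

$$2^{U_l}V^{1-U_{l-1}-U_{l+1}}\le V2^{-k},$$

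by (12). ∎

Call a point of $Z_{u_1}\cap\dots\cap Z_{u_r}$ *simple* if it lies on no other $Z_v$.

**Lemma 8.** *In a good state, let $u_1,\dots,u_r$ be distinct neurons, with $r\le4$. Then $\zeta_{u_1},\dots,\zeta_{u_r}$ are the first $r$ coordinates of a bi-Lipschitz homeomorphism from $\Omega$ onto an open subset of $\mathbb R^k$ containing $0$. In particular, $Z_{u_1}\cap\dots\cap Z_{u_r}$ is a nonempty manifold of dimension $k-r$. If $r\le3$, its simple points are dense in it.*

*Proof.* Let $E$ have rows $e_{u_i}$, let $\Pi$ be the orthogonal projection onto $\ker E$, and put $\zeta=(\zeta_{u_i})_i$. By (G2), the linear map $(E,\Pi)$ has singular values $1+O(\eta)$. By (G1), the map $x\mapsto(\zeta(x),\Pi(x-\mathbf 1))$ differs from it by an $O(\eta)$-Lipschitz map. It is therefore bi-Lipschitz and open.

For $|\lambda|\le4\log^{2/3}N$, property (G2) gives $\mathbf 1+E^T\lambda\in\Omega$. On this ball, $\lambda\mapsto\lambda-\zeta(\mathbf 1+E^T\lambda)$ is an $O(\eta)$-contraction whose value at $0$ has norm at most $2\log^{2/3}N$. It has a fixed point, so the image contains $0$. Finally, the points that are not simple lie in finitely many sets of dimension $k-r-1$. ∎

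**Lemma 9.** *Two good states with the same map $F$ on $\Omega$ differ only by permutations within layers 1, 2 and 3.*

*Proof.* We mark the second state with primes.

*The zero sets.* By (G3) and Lemma 8, the set where $F$ is not locally affine is exactly $\bigcup_uZ_u$. It also equals $\bigcup_vZ'_v$. The points lying on just one zero set of each state are dense in $Z_u$. Near such a point, $Z_u$ and some $Z'_v$ are the same hyperplane, so (G1) gives $e'_v=\pm e_u+O(\eta)$.

By (G2), only one $v$ can satisfy this for a given $u$. Taking closures gives $Z_u\subseteq Z'_v$, and by symmetry the two sets are equal. We may therefore label the neurons so that

$$Z'_u=Z_u,\qquad e'_u=s_ue_u+O(\eta),\qquad s_u\in\{-1,1\}.$$

For $u$ in layer 4, the set $Z_u$ is the boundary in $\Omega$ of $\{F_u>0\}$. These neurons keep their labels, and they have $s_u=1$ because both preactivations are positive on the same side.

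*The layers.* Write $j\prec u$ if $Z_u$ fails to be locally a hyperplane at some simple point of $Z_u\cap Z_j$. This forces $j$ to lie in an earlier layer than $u$.

Conversely, suppose that $j$ is in the layer just before $u$, joined to it by the weight $w$. Near a simple point of $Z_u\cap Z_j$,

$$z_u=f+\tfrac w2|z_j|,\tag{16}$$

where $f$ and $z_j$ are affine and vanish at that point. The gradient of $f$ is the average of two gradients of $z_u$. By (G1) and (G2), $f$ and $z_j$ are linearly independent. So $w\ne0$ implies $j\prec u$.

No weight matrix has a zero row. The layer of $u$ is therefore the greatest number of neurons in a $\prec$-chain ending at $u$. This depends only on the zero sets, so our labelling preserves layers.

*The weights up to sign.* In layer 1, $z'_u=\lambda z_u$ with $\lambda=s_u+O(\eta)$. The alphabet is finite and symmetric, so $\lambda=s_u$.

In a later layer, consider (16) for both states. Locally $|z'_j|=\mu|z_j|$, with $\mu=1+O(\eta)$. The zero sets of $z_u$ and $z'_u$ agree on both sides of $Z_j$, so

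$$f'\pm\tfrac{\mu w'}2z_j=\lambda_\pm\big(f\pm\tfrac w2z_j\big).$$

Subtracting and using linear independence gives $\lambda_+=\lambda_-=:\lambda$, and

$$z'_u=\lambda z_u\ \text{ locally},\qquad\mu w'=\lambda w.\tag{17}$$

Again $\lambda=s_u+O(\eta)$, and finiteness of the alphabet gives $w'=s_uw$.

*The signs and biases.* Suppose inductively that the states agree before layer $l$. For $j$ in layer $l$, the function $z'_j-s_jz_j$ is constant. It vanishes on $Z_j$, so it is zero. It remains to show that the set $S$ of neurons $j$ in this layer with $s_j=-1$ is empty. We know this for $l=4$, so let $l\le3$.

Since $[-z]_+=[z]_+-z$, every $u$ in layer $l+1$ satisfies

$$z_u-s_uz'_u=\sum_i\gamma_{ui}\,y^{[l-1]}_i+\text{constant},\qquad\gamma=\sum_{j\in S}A^{[l+1]}_{\cdot j}A^{[l]}_{j\cdot}.\tag{18}$$

Choose $j$ in layer $l$ with $A^{[l+1]}_{uj}\ne0$. In (17) we now have $\mu=1$, and hence $\lambda=s_u$. The function in (18) therefore vanishes in a neighbourhood of every simple point of $Z_u\cap Z_j$. If $l=1$, this function is affine in $x$, so $\gamma_{ui}=0$ for all $i$.

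If $l>1$, fix $i$ in layer $l-1$ and take a simple point of $Z_u\cap Z_j\cap Z_i$. Near it, the function in (18) is an affine function plus $\gamma_{ui}[z_i]_+$. By Lemma 8, there are simple points of $Z_u\cap Z_j$ arbitrarily close by on both sides of $Z_i$. The gradient is thus zero on both sides, and again $\gamma_{ui}=0$.

Hence $\gamma=0$, and (G4) gives $S=\emptyset$. This completes the induction, and with it the proofs of Proposition 5 and Theorem 2. ∎
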